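# Tossing Coins Under Any Convex Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the success probabilities of $n$ coins can be estimated when they lie in a convex subset of $[0,1]^n$ and may be arbitrarily close to $0$ or $1$. Our main result holds for every convex model of independent observations, including every convex class of densities. Let $R_k$ and $R_k^{\rm KL}$ be the minimax risks from $k$ samples in squared Hellinger and Kullback–Leibler loss, and let $\varepsilon_k$ solve Le Cam's equation for the local Hellinger entropy. We complement the classical bound $R_k\lesssim\varepsilon_k^2$ by proving
$$\varepsilon_k^2\lesssim\sqrt{R_kR_k^{\rm KL}},\qquad R_k^{\rm KL}\lesssim R_k+R_{2k}+R_{4k}+\cdots$$
with absolute constants. Hence, if one of the three quantities decays at a regular polynomial rate, all three have the same order. No logarithm is lost and nothing is assumed about likelihood ratios. For coins, the Hellinger risk is always within a factor of order $\sqrt{\log n}$ of the risk in the corresponding Gaussian sequence model, and this factor is attained.

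## 1 INTRODUCTION

Much of the theory of shape constrained estimation concerns the Gaussian sequence model
$$Y_i=\theta_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),\quad i\in[n]. \tag{1.1}$$
When $\boldsymbol\theta$ ranges over a bounded convex set, the minimax risk is known up to constants [Neykov, 2023]. It is given by Le Cam's equation, which balances the squared radius of a ball against the logarithm of its packing number. Neykov [2019] studied the binary counterpart
$$O_i\sim Ber(p_i),\quad i\in[n], \tag{1.2}$$
with one or several tosses per coin. That paper showed that isotonic regression attains the Gaussian rates for monotone $\mathbf p$, and suggested that other shape constraints would also behave as they do in (1.1). Here we determine how far the minimax rates of the two models agree, for all convex constraints at once.

If every $p_i$ lies in $[\delta,1-\delta]$, then squared Euclidean distance, squared Hellinger distance and Kullback–Leibler (KL) divergence are comparable, and the Gaussian theory carries over [see Yi and Neykov, 2025]. Near the boundary this fails, because a single head among many unlikely coins can carry a great deal of information.

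This difficulty is an instance of an old gap in minimax theory. Le Cam [1973] and Birgé [1983] proved that Hellinger entropy bounds the Hellinger risk from above in any model. The matching lower bound uses Fano's inequality, which needs the KL divergence to be comparable to the squared Hellinger distance. Bounding the KL risk by the Hellinger entropy runs into the same obstacle.

Earlier work closes the gap through boundedness, moment or bracketing conditions, often at the cost of a logarithm [Wong and Shen, 1995, Haussler and Opper, 1997, Yang and Barron, 1999]. Among convex models, Shrotriya and Neykov [2023] treat uniformly bounded densities in $L_2$ loss. Jia et al. [2023] treat Gaussian mixtures with light tailed mixing laws, by proving that the two divergences are comparable on that class. Compton et al. [2026] obtain optimal KL rates for mixtures of finitely many arbitrary densities. To our knowledge, the gap has remained open for general convex models.

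We show that convexity can take the place of these conditions. In a convex model the true distribution can be averaged with decoys, and a minimax estimator must still work on the average. Its output roughly dominates the truth, although its input says little about the truth. Repeating this with fewer and fewer decoys brings the likelihood ratios under control at a summable cost in information.

### 1.1 Summary of Results

- In every convex model, $R_k\lesssim\varepsilon_k^2\lesssim(R_kR_k^{\rm KL})^{1/2}$ and $R_k^{\rm KL}\lesssim\sum_{j\ge0}R_{2^jk}$.
- If one of $R_k$, $R_k^{\rm KL}$, $\varepsilon_k^2$ has a regular order, such as $k^{-\alpha}\log^\beta(2k)$ with $\alpha>0$, then all three have that order.
- For $n$ coins, let $G_k$ be the Gaussian minimax risk after the arcsine transformation. Then
$$G_k/\sqrt{\log(2n)}\lesssim R_k\lesssim G_k,$$
and neither bound can be improved.

### 1.2 Notation

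We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Mutual information is denoted by $I$, and $\log_+=\max(\log,0)$.

A *tuple* is a list $f=(f_1,\dots,f_n)$ of probability densities on $\sigma$-finite spaces $(\Omega_i,\mu_i)$. We regard it as one function on the disjoint union of these spaces, so $\int$ stands for a sum of $n$ integrals. With $\phi(a,b)=a\log(a/b)-a+b\ge0$, put
$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \mathrm{KL}(f,g)=\int\phi(f,g).$$
Both are jointly convex, and $h^2\le \mathrm{KL}$. The closed $h$-ball is $B(f,r)$. A set is $\delta$-*separated* if its pairwise distances exceed $\delta$.

### 1.3 Organization

Section 2 states the general results, specializes them to coins, and proves the main theorem. Section 3 gives applications and Section 4 discusses limitations. The remaining proofs are in the supplement that follows the references.

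## 2 TOSSING COINS UNDER A CONVEX CONSTRAINT

Let $K$ be a convex set of tuples with more than one element. A *sample* from $f\in K$ is a vector $X=(X_1,\dots,X_n)$ with independent coordinates $X_i\sim f_i$. We observe $k$ independent samples. Taking $\Omega_i=\{0,1\}$ gives model (1.2) with $k$ tosses per coin. Taking $n=1$ gives density estimation from $k$ observations.

Define
$$R_k=\inf_{\widehat f}\sup_{f\in K}\mathbb E\,h^2(f,\widehat f),\qquad R_k^{\rm KL}=\inf_{\widehat f}\sup_{f\in K}\mathbb E\,\mathrm{KL}(f,\widehat f),\qquad S_k=\sum_{j\ge0}R_{2^jk},$$
where $\widehat f$ ranges over jointly measurable tuple-valued estimators.

Let $M(\varepsilon)$ be the supremum, over $f\in K$, of the sizes of $(\varepsilon/2)$-separated subsets of $K\cap B(f,\varepsilon)$. For real $k>0$, the solution of Le Cam's equation is
$$\varepsilon_k=\sup\{\varepsilon>0:\ \log M(\varepsilon)\ge k\varepsilon^2\}.$$

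**Theorem 2.1** (Entropy and Risk in Convex Models)**.** For every convex $K$ and every integer $k\ge1$,
$$R_k\lesssim\varepsilon_k^2\lesssim\sqrt{R_kR_k^{\rm KL}}\qquad\text{and}\qquad R_k\le R_k^{\rm KL}\lesssim S_k.$$

In each chain the second inequality is the new one. The series $S_k$ is usually dominated by its first term, which gives the following.

**Corollary 2.2** (Exact Rates)**.** Let $(a_k)$ be a positive sequence with $a_{2^jk}\le B2^{-\alpha j}a_k$ for all $j\ge0$, $k\ge1$ and some $\alpha,B>0$.

(a) If one of the sequences $R_k$, $R_k^{\rm KL}$, $\varepsilon_k^2$ is at most a constant times $a_k$ for all $k\geq 1$, then so are the other two.

(b) If one of them lies between two positive multiples of $a_k$ for all $k\geq 1$, then so do the other two.

The constants depend only on $\alpha$, $B$ and the constants in the hypothesis.

The bound $R_k\lesssim\varepsilon_k^2$ is due to Le Cam and Birgé. We use it in the following form [cf. Birgé, 2006].

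**Proposition 2.3** (Le Cam–Birgé)**.** There is a $K$-valued estimator $\widehat f$ such that, for samples from any tuple $s$ and any $x>0$,
$$h^2(s,\widehat f)\lesssim\inf_{f\in K}h^2(s,f)+\varepsilon_k^2+x/k$$
with probability at least $1-2e^{-x}$. If $s\in K$, then $\mathbb Eh^2(s,\widehat f)\lesssim\varepsilon_k^2$.

Thus, in a convex model, any regular rate that some estimator attains can also be attained with exponential tails and under misspecification. For general classes, even learnability in total variation does not imply robust learnability [Ben-David et al., 2023].

We will need a few elementary facts about $\varepsilon_k$.

**Lemma 2.4** (Properties of $\varepsilon_k$)**.** Let $d_K$ be the $h$-diameter of $K$.

(a) If $f\in K$ and $\delta\ge2\varepsilon_k$, a $\delta$-separated subset of $K\cap B(f,r)$ has at most $\exp(4kr^2/3)$ elements.

(b) $\varepsilon_{2k}\le\varepsilon_k\le128\,\varepsilon_{2k}$.

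(c) $\min(d_K^2,1/k)\lesssim\varepsilon_k^2\le4d_K^2$. For integer $k$, also $R_k\gtrsim\min(d_K^2,1/k)$.

(d) Suppose $K$ contains $N$ points with pairwise distances in $(ar,r]$, and $\log N\ge akr^2$. Then $\varepsilon_k\ge c_ar$, where $c_a>0$ depends only on $a>0$.

### 2.1 Comparison with the Gaussian Model

Let $K\subset[0,1]^n$ be a convex set of success probabilities. Let $G_k$ be the minimax risk for the loss $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2$ in (1.1), with $\sigma^2=1/k$ and $\theta_i=\arcsin\sqrt{p_i}$, $\mathbf p\in K$.

**Corollary 2.5** (Coins and Gaussians)**.** We have $G_k\asymp\varepsilon_k^2$, so $G_k$ may be added to the sequences in Corollary 2.2. Without any regularity assumption,
$$\frac{G_k}{\sqrt{\log(2n)}}\lesssim R_k\lesssim G_k.$$

The upper bound is attained by the examples in Section 3. The next result shows that the lower bound is attained too, as are both new inequalities of Theorem 2.1. In particular, $R_k\asymp\varepsilon_k^2$ does not hold uniformly over all convex sets.

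**Proposition 2.6** (Optimality)**.** For every integer $t\ge1$ there is a convex $K\subset[0,1]^n$ with $\log n\asymp t^2$ for which
$$R_1\asymp t,\qquad \varepsilon_1^2\asymp t^2,\qquad R_1^{\rm KL}\asymp S_1\asymp t^3.$$

**Remark 2.7.** Convexity cannot be weakened to star-shapedness. Let $K$ consist of the vectors in $[0,1]^n$ with at most one nonzero entry. Empirical frequencies give $R_k\le1/k$, so $S_k\le2/k$. For $k\ge\log n$, however, Lemma 2.4(d) applied to the points $(\log n/k)\mathbf e_i$ gives $\varepsilon_k^2\gtrsim(\log n)/k$. (This bound can also be read directly from the definition of $\varepsilon_k$, using a ball centered at $0$ and slightly smaller multiples of the $\mathbf e_i$, so it does not rely on convexity.)

### 2.2 Proof of Theorem 2.1

It suffices to treat $k=1$. Indeed, $k$ samples from $f$ form one sample from the tuple $(f,\dots,f)$, and these tuples form a convex model. In that model $h^2$ and $\mathrm{KL}$ are multiplied by $k$, and averaging the $k$ components of an estimator can only improve it. Its risks from $l$ samples are therefore $kR_{lk}$ and $kR_{lk}^{\rm KL}$, and its value of $\varepsilon_1^2$ is $k\varepsilon_k^2$.

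Put
$$\Lambda=\min(R_1^{\rm KL},S_1)\ge R_1.$$
The first lemma bounds mutual information by a Hellinger radius, where the usual bound has a KL radius.

**Lemma 2.8** (Information Inequality)**.** Let $f$ be a random element of $K$ with finitely many values. Let $v=\mathbb Eh^2(f,f^\circ)$ for some fixed tuple $f^\circ$. Let $X$ be a sample from $f$. Let $T\subset[n]$ be independent of $(f,X)$ and contain each index independently with probability $1/m$, where $m\ge1$ is an integer. Then
$$I(f;T,X_T)\lesssim\frac{v\log(2m)+\Lambda}{m}.$$

*Proof.* Assume $\Lambda<\infty$. Write $\bar f=\mathbb Ef$ and $m_l=m4^l$. Choose $J\geq 1$ so that every value of $f$ has probability at least $1/m_J$. Put $k_l=2^l$ if $\Lambda=S_1$, and $k_l=1$ otherwise.

*Decoys.* For $1\le l\le J$, let $g_l$ be the average of $f$ and $m_l-1$ independent copies of $f$, with fresh copies for each $l$. By convexity $g_l\in K$. Let $Z_l$ consist of $k_l$ fresh samples from $g_l$, and set $Z_0=(T,X_T)$. The variables $Z_0,\dots,Z_J$ are independent given $f$.

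Apply a nearly minimax estimator to $Z_l$ to obtain $\widehat g_l$ with
$$\mathbb Eh^2(g_l,\widehat g_l)\le2R_{2^l}\ \text{ if }\Lambda=S_1,\qquad \mathbb E\,\mathrm{KL}(g_l,\widehat g_l)\le2R_1^{\rm KL}\ \text{ otherwise}.$$
In both cases $\mathbb Eh^2(g_l,\widehat g_l)\le2\Lambda$. For $l>J$ set $g_l=\widehat g_l=\bar f$.

For every $l\ge1$ and every measurable $\psi\ge0$,
$$f\le m_lg_l,\qquad \mathbb Eh^2(f,g_l)\le4v,\qquad \mathbb E\int f\,\psi(g_l,\widehat g_l)=\mathbb E\int g_l\,\psi(g_l,\widehat g_l). \tag{2.1}$$
The second relation follows from convexity of $h^2$. The third is immediate for $l>J$. For $l\le J$ it holds because $f$ and its copies are exchangeable given $(g_l,Z_l)$.

*Reference tuples.* For $0\le j\le J$ define
$$q_j=\Big(1-\frac1m\Big)\bar f+\frac1m\sum_{l>j}2^{j-l}\,\widehat g_l.$$
This tuple depends only on $Z_{j+1},\dots,Z_J$. By convexity, $\mathbb Eh^2(f,q_j)\lesssim v+\Lambda/m$. We claim that
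$$\mathbb E\,\mathrm{KL}(f,q_j)\lesssim(j+1)\big(v\log(2m)+\Lambda\big). \tag{2.2}$$

For $A\ge4$ we have
$$\phi(a,b)\le9\log A\,(\sqrt a-\sqrt b)^2+a\log_+\frac a{Ab}. \tag{2.3}$$
For $a\le4b$ this follows from $\phi(a,b)\le(a-b)^2/b$. For $a>4b$ it follows from $\phi(a,b)\le a\log(a/b)$ and $a\le4(\sqrt a-\sqrt b)^2$.

Apply (2.3) to $(f,q_j)$ with $A=4m^28^{j+1}$. The first term contributes at most a constant times $(j+1)\log(2m)(v+\Lambda/m)$, which is within the bound (2.2). It remains to show that
$$U:=\mathbb E\int f\log_+\frac f{Aq_j}\lesssim\Lambda.$$

Suppose first that $\Lambda=S_1$. For $l>j$ we have $q_j\ge2^{-l}\widehat g_l/m$ and $f\le m4^lg_l$. Hence $f>4m^28^lq_j$ implies $g_l>4\widehat g_l$. By (2.1),
$$\begin{aligned}
U&\le\log8\sum_{l>j}\mathbb E\int f\,\mathbf 1(f>4m^28^lq_j)\\
&\le\log8\sum_{l>j}\mathbb E\int g_l\,\mathbf 1(g_l>4\widehat g_l)\le4\log8\sum_{l>j}\mathbb Eh^2(g_l,\widehat g_l)\lesssim S_1.
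\end{aligned}$$

In the other case take $l=j+1$. Then $q_j\ge\widehat g_l/(2m)$, so $f/(Aq_j)\le g_l/(4\widehat g_l)$. Since $a\log_+(a/(4b))\le\phi(a,b)$, (2.1) gives
$$U\le\mathbb E\int g_l\log_+\frac{g_l}{4\widehat g_l}\le\mathbb E\,\mathrm{KL}(g_l,\widehat g_l)\le2R_1^{\rm KL}.$$
This proves (2.2).

*Summing the information.* Let $P_j^f$ be the law of $Z_j$ given $f$, and let $P_j^q$ be the same law with a tuple $q$ in place of $f$. The divergence of $P_j^f$ from $P_j^q$ is at most $(k_j/m_j)\mathrm{KL}(f,q)$. For $j=0$ this is an identity. For $j\ge1$, condition on the decoys. The two averages then share a component of weight $1-1/m_j$, and joint convexity gives the bound.

Conditional mutual information is at most the expected divergence from any reference law that depends only on the conditioning variables. The chain rule therefore gives
$$I(f;Z_0)\le\sum_{j=0}^JI(f;Z_j\mid Z_{j+1},\dots,Z_J)\le\sum_{j=0}^J\frac{k_j}{m_j}\,\mathbb E\,\mathrm{KL}(f,q_j).$$
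Since $k_j/m_j\le2^{-j}/m$, the lemma follows from (2.2). □

The next lemma uses a pointwise inequality. If $a,b,E\ge0$ and $0<\sigma\le\sqrt a+\sqrt b+E$, then
$$(\sqrt a-\sqrt b)^2\le\frac{|a-b|}{\sigma}\,\big(|\sqrt a-\sqrt b|+E\big). \tag{2.4}$$
To see this, write $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ and use that $x/(x+E)$ is nondecreasing in $x$.

**Lemma 2.9** (Lower Bound)**.** $\varepsilon_1^4\lesssim R_1\Lambda$.

*Proof.* Assume $\Lambda<\infty$. If $\varepsilon_1\le4$, then $\varepsilon_1^2\lesssim R_1\le\Lambda$ by Lemma 2.4(c), and we are done.

Otherwise there are $\varepsilon>\varepsilon_1/2>2$ and an $(\varepsilon/2)$-separated set of $N$ points in some $K\cap B(f^\circ,\varepsilon)$, with $\varepsilon^2\le\log N<\infty$. Let $\pi$ be uniform on this set. Take $m=\lceil C(1+\Lambda/\varepsilon^2)\rceil$ with $C$ a large absolute constant. For $f\sim\pi$, Lemma 2.8 gives
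$$I(f;T,X_T)\le\varepsilon^2/4. \tag{2.5}$$

Draw $f^1,\dots,f^m$ independently from $\pi$, and let $g\in K$ be their average. Generate a sample from $g$ by drawing independent uniform labels $\ell_i\in[m]$ and then $X_i\sim f^{\ell_i}_i$.

Given $(\ell,X)$, the $f^a$ are independent. The posterior of $f^a$ is its posterior given $(T_a,X_{T_a})$, where $T_a=\{i:\ell_i=a\}$. Draw $\tilde f^a$ independently from these posteriors, and let $\tilde g$ be their average.

Every estimator based on $X$ has the same expected loss against $\tilde g$ as against $g$. Hence
$$\mathbb Eh^2(g,\tilde g)\le4R_1. \tag{2.6}$$
By Fano's inequality and (2.5),
$$\mathbb P(\tilde f^1\ne f^1)\ge1-\frac{\varepsilon^2/4+\log2}{\log N}\ge\frac12,$$
so $\mathbb Eh^2(f^1,\tilde f^1)\ge\varepsilon^2/8$.

Swapping $f^a$ with $\tilde f^a$ for a single $a$ preserves the joint law and leaves $g+\tilde g$ unchanged. The cross terms in $(g-\tilde g)^2$ therefore vanish in the expectation below. By exchangeability in $a$, and with $0/0=0$,
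$$\mathbb Eh^2(g,\tilde g)\ge\mathbb E\int\frac{(g-\tilde g)^2}{2(g+\tilde g)}=\frac1{2m}\,\mathbb E\int\frac{(f^1-\tilde f^1)^2}{g+\tilde g}. \tag{2.7}$$

Apply (2.4) to $(f^1,\tilde f^1)$ with
$$\sigma=\sqrt{g+\tilde g},\qquad E=\big|\sqrt g-\sqrt{f^1}\big|+\big|\sqrt{\tilde g}-\sqrt{\tilde f^1}\big|.$$
All four tuples lie in the convex ball $B(f^\circ,\varepsilon)$, so the last factor in (2.4) has $L_2$ norm at most $6\varepsilon$. By Cauchy–Schwarz,
$$\frac{\varepsilon^2}8\le6\varepsilon\Big(\mathbb E\int\frac{(f^1-\tilde f^1)^2}{g+\tilde g}\Big)^{1/2}.$$
Together with (2.6) and (2.7), this gives $\varepsilon^2\lesssim mR_1\lesssim R_1+R_1\Lambda/\varepsilon^2$. Since $R_1\le\Lambda$, the lemma follows. □

*Proof of Theorem 2.1.* Proposition 2.3 and Lemma 2.9 give the first chain, and $R_1\le R_1^{\rm KL}$ because $h^2\le\mathrm{KL}$. It remains to prove $R_1^{\rm KL}\lesssim S_1$, for which we may assume $S_1<\infty$. Lemma 2.9 gives $\varepsilon_1^2\lesssim S_1$.

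*Bayes risks.* Let $f$ have a finitely supported prior on $K$, and let $b$ be its Bayes risk in KL loss. The Bayes risk for estimating $f_i$ from $X_A$ is attained by the posterior mean and is nonincreasing in the set $A$. When $i\notin A$ it equals $I(f;X_i\mid X_A)$.

By the chain rule, for any $T\subset[n]$ the coordinates outside $T$ therefore contribute at most $I(f;X_{T^c}\mid X_T)$ to $b$. Taking $T$ uniformly at random,
$$b\le2I(f;X_{T^c}\mid T,X_T).$$

The pair $(T,X_T)$ is a sample from the convex model in which each coordinate is erased with probability $1/2$. Erasure multiplies $h^2$ by exactly $1/2$. By Proposition 2.3 and Lemma 2.4(b), some estimator $\check f(T,X_T)$ satisfies
$$\mathbb Eh^2(f,\check f)\lesssim\varepsilon_{1/2}^2\lesssim\varepsilon_1^2\lesssim S_1.$$

Given $(T,X_T)$, the vector $X_{T^c}$ is part of a fresh sample from $f$. Apply Lemma 2.8 to the posterior of $f$, with $m=1$ and $f^\circ=\check f$, and take expectations. This gives $b\le C_0S_1$ for an absolute constant $C_0$.

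*Finite subsets.* Let $F\subset K$ be finite. The vectors in $\mathbb R^F$ that dominate the KL risk vector of some estimator form a nonempty, convex, upward closed set. Suppose this set misses the constant vector $3C_0S_1$. By separation, there is a prior $\pi$ on $F$ under which every finite risk vector averages at least $3C_0S_1$.

Now consider the Bayes estimator for the equal mixture of $\pi$ and the uniform prior. It has finite risks, and their $\pi$-average is at most $2C_0S_1$. This is a contradiction, so some estimator has risk at most $3C_0S_1$ throughout $F$.

*Passing to $K$.* Lemma 2.9, applied to the replicated model, gives $\varepsilon_k^2\lesssim S_k$, which tends to $0$ along $k=2^l$. By Lemma 2.4(a), $K$ is totally bounded. Take finite sets $F_t$ increasing to a dense subset of $K$, with estimators $\widehat f_t$ as above.

As functions of the data and of their own argument, the $\widehat f_t$ are bounded in $L_1$ once the data space is given an equivalent probability measure. By the theorem of Komlós [1967], an $L_1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to a finite limit $\widehat f$. Along that subsequence, the averages of terms $t+1,\dots,2t$ also converge to $\widehat f$.

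The function $\phi$ is nonnegative, convex and lower semicontinuous. Fatou's lemma thus gives
$$\mathbb E_f\int\phi(f,\widehat f)\le3C_0S_1$$
for every $f$ in the dense subset. Each $f\in K$ is an almost everywhere limit of such tuples, so a second application of Fatou's lemma extends the bound to $K$. Finally, normalizing a coordinate of $\widehat f$ that has mass $c>0$ lowers the loss by $c-1-\log c\ge0$. Mass zero has probability zero, since the risk is finite. Hence $R_1^{\rm KL}\le3C_0S_1$. □

## 3 APPLICATIONS TO SHAPE CONSTRAINTS AND DENSITY ESTIMATION

By Corollary 2.2, a single entropy calculation determines both risks. We illustrate this with the monotone model of Neykov [2019] and with the convex sequences proposed in the discussion of that paper.

**Proposition 3.1** (Monotone and Convex Probabilities)**.** Let $K$ be the set of all nondecreasing sequences, or of all convex sequences, in $[0,1]^n$. For all $n,k\ge1$,
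$$R_k\asymp R_k^{\rm KL}\asymp G_k\asymp\frac{\min\{(nk)^\gamma,n\}}k,$$
where $\gamma=1/3$ in the first case and $\gamma=1/5$ in the second.

For density estimation ($n=1$), the inequality $h^2(f,g)\le\|f-g\|_1$ shows that even $L_1$ entropy controls the KL risk.

**Corollary 3.2** (KL Risk from $L_1$ Entropy)**.** Let $K$ be a convex class of densities and let $a>0$. Suppose that for each $\delta>0$ the class can be covered by $\exp(C\delta^{-a})$ balls of radius $\delta$ in $L_1$. Then $R_k^{\rm KL}\le C'k^{-1/(1+a)}$, where $C'$ depends only on $C$ and $a$.

For example, the densities in a ball of the Sobolev space $W^{s,1}([0,1]^d)$ satisfy this with $a=d/s$ [Birman and Solomjak, 1967]. Their KL risk is therefore $O(k^{-s/(s+d)})$. This includes the case $s<d$, where densities may be unbounded as well as vanish.

Our results also apply to every mixture class $\{\int f_t\,dQ(t):Q\in\mathcal Q\}$ with $\mathcal Q$ convex, whatever the kernel $f_t$. This covers Gaussian and Poisson mixtures under moment constraints. In each such class, a regular rate holds for either risk if and only if it solves Le Cam's equation. For the classes they treat, Jia et al. [2023] need no regularity, so their result is not contained in ours.

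## 4 DISCUSSION

For convex models with regular rates, local Hellinger entropy determines the minimax risk in both Hellinger and KL loss. Coins then behave like their Gaussian counterpart, however close the probabilities come to $0$ or $1$. Without regularity, coins can be easier by a factor of order $\sqrt{\log n}$, and by no more.

Several questions remain. Proposition 2.6 shows that an exact formula for $R_k$ over all convex sets must involve more than $\varepsilon_k$, and we do not have one. Near the boundary, our results give only upper bounds for the Euclidean loss $\|\widehat{\mathbf p}-\mathbf p\|_2^2$. Finally, we make no claim that the estimators can be computed efficiently.

## SUPPLEMENT: REMAINING PROOFS

We use the Varshamov–Gilbert lemma: $\{0,1\}^D$ contains at least $e^{D/8}$ points with pairwise Hamming distances larger than $D/4$.

**Proof of Lemma 2.4.** (a) For $g\in K$, a maximal separated set covers $K\cap B(g,\rho)$ by at most $M(\rho)$ balls of radius $\rho/2$ centered in $K$. Iterate from $\rho=r$ until the radius is at most $\delta/2$. Each ball then holds at most one of the separated points. Every $\rho$ used exceeds $\delta/2\ge\varepsilon_k$, so the logarithm of the number of balls is at most $\sum_{l\ge0}k4^{-l}r^2$.

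(b) The first inequality is clear. For the second, take an $(\varepsilon/2)$-separated subset of $K\cap B(f^\circ,\varepsilon)$, and map each of its points $f$ to $f'=(3f^\circ+f)/4$. By convexity, $f'\in K\cap B(f^\circ,\varepsilon/2)$.

For two points $f,g$ apply (2.4) with
$$\sigma=\sqrt{f'}+\sqrt{g'},\qquad E=|\sqrt f-\sqrt{f^\circ}|+|\sqrt g-\sqrt{f^\circ}|.$$
Here $|f-g|/\sigma=4|\sqrt{f'}-\sqrt{g'}|$, so Cauchy–Schwarz gives $h^2(f,g)\le16\varepsilon\,h(f',g')$. The images are thus $(\varepsilon/64)$-separated. If $\varepsilon\ge128\varepsilon_{2k}$, part (a) yields $\log M(\varepsilon)\le2k\varepsilon^2/3<k\varepsilon^2$.

(c) We have $M(\varepsilon)=1$ for $\varepsilon\ge2d_K$, so $\varepsilon_k\le 2d_K$. By continuity along segments, every $d\in(0,d_K)$ is the distance between two points of $K$. If also $kd^2\le\log2$, then $\log M(d)\ge kd^2$, so $\varepsilon_k\ge d$. The two laws of the data have Hellinger affinity at least $1-kd^2/2\ge1/2$. Every test between them therefore has error probabilities summing to at least $1/8$, and $R_k\gtrsim d^2$.

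(d) Part (a), with $ak/2$ in place of $k$, forces $ar<2\varepsilon_{ak/2}$. Now apply (b) repeatedly. □

**Proof of Proposition 2.3.** By replication we may take $k=1$. We use the test function of Baraud and Birgé [2018] and the selection rule of Birgé [2006].

For tuples $f,g$ with $d=h(f,g)$, put $\Psi=(\sqrt g-\sqrt f)/(\sqrt g+\sqrt f)\in[-1,1]$, with $0/0=0$. Say that $g$ *beats* $f$ if $\sum_i\Psi(X_i)\ge0$. Of any two tuples, at least one beats the other.

Let $u=(\sqrt f+\sqrt g)/2$, $w=(\sqrt g-\sqrt f)/2$ and $z=\sqrt s-u$. Then $\Psi u=w$ and $\int uw=0$. Hence
$$\int\Psi s\le2\int wz+\int z^2=h^2(s,f)-\frac{d^2}4,\qquad \int\Psi^2s\le\big(d+h(s,f)\big)^2.$$
If $h(s,f)\le d/4$, Chernoff's bound with parameter $3/50$ and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb P(g\text{ beats }f)\le e^{-d^2/200}. \tag{S.1}$$

Let $\mathcal N$ be a maximal $\delta$-separated subset of $K$, where $\delta=2\varepsilon_{1/4096}\lesssim\varepsilon_1$. It is finite by Lemma 2.4(a). For $f\in\mathcal N$, let $D(f)$ be the largest distance from $f$ to a point of $\mathcal N$ that beats it. Let $\widehat f$ minimize $D$, and let $f^\circ\in\mathcal N$ be nearest to $s$. Then
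$$h(\widehat f,f^\circ)\le\max\{D(\widehat f),D(f^\circ)\}=D(f^\circ).$$

For $y\ge4h(s,f^\circ)$, a union bound over dyadic shells, using (S.1) and Lemma 2.4(a), gives
$$\mathbb P(D(f^\circ)>y)\le\min\Big\{1,\sum_{j\ge0}\exp\Big(\frac{4^jy^2}{768}-\frac{4^jy^2}{200}\Big)\Big\}\le2e^{-y^2/400}.$$
Since $h(s,f^\circ)\le\inf_{f\in K}h(s,f)+\delta$, the deviation bound follows. For $s\in K$ it gives $\mathbb Eh^2(s,\widehat f)\lesssim\min(d_K^2,\varepsilon_1^2+1)$, which is $\lesssim\varepsilon_1^2$ by Lemma 2.4(c). □

**Proof of Corollary 2.2.** By Theorem 2.1, each of the three sequences lies between constant multiples of $R_k$ and $S_k$. If $R_k\le Ca_k$ for all $k$, then $S_k\le C'a_k$. This proves (a).

Under the hypothesis of (b), we also have $S_k\ge ca_k$. Since $R_k$ is nonincreasing, for every $j\ge1$,
$$ca_k\le S_k\le jR_k+C''2^{-\alpha j}a_k.$$
A large enough constant $j$ gives $R_k\ge ca_k/(2j)$. □

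**Proof of Corollary 2.5.** For coins $h^2(\mathbf p,\mathbf p')=\sum_i(2-2\cos(\theta_i-\theta_i'))$. Hence $h\le\|\boldsymbol\theta-\boldsymbol\theta'\|_2\le1.12\,h$.

In the Gaussian model, the test that picks the nearer mean satisfies (S.1) with $kd^2$ in place of $d^2$. The proof of Proposition 2.3 then gives $G_k\lesssim\varepsilon_k^2$.

Conversely, a prior on an $h$-ball of radius $\varepsilon$ has mutual information at most $k\varepsilon^2$ with the Gaussian data. If $\log M(\varepsilon)\ge4k\varepsilon^2\ge4$, Fano's inequality gives $G_k\gtrsim\varepsilon^2$. A two point argument gives $G_k\gtrsim\min(d_K^2,1/k)$. Together with Lemma 2.4(b) and (c), these show $G_k\gtrsim\varepsilon_{4k}^2\gtrsim\varepsilon_k^2$.

The bound $R_k\lesssim G_k$ now follows from Theorem 2.1. If $k\varepsilon_k^2\le1$, then $R_k\gtrsim\varepsilon_k^2$ by Lemma 2.4(c). Otherwise the same lemma gives $kR_k\gtrsim1$. Empirical frequencies and the bound $h^2\le\chi^2$ give $R_l\le n/l$. Therefore
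$$S_k\le\sum_{j\ge0}\min(R_k,2^{-j}n/k)\lesssim R_k\log(2n), \tag{S.2}$$
and Theorem 2.1 yields $\varepsilon_k^2\lesssim R_k\sqrt{\log(2n)}$. □

**Proof of Proposition 2.6.** The construction combines two known devices: rare observations that encode the parameter, as in Ben-David et al. [2023], and Maurey's sampling argument [Pisier, 1981].

Let $D=t^2$ and $n=D+t2^D$. To each probability vector $w$ on $\{0,1\}^D$ associate:

- $D$ main coins, with success probabilities $\frac14+\frac12x_a$, where $x_a=\sum_uw_uu_a$ for $a\in[D]$;
- for each $u\in\{0,1\}^D$, $t$ auxiliary coins $O_{u,1},\dots,O_{u,t}$, each with success probability $w_u$.

The resulting set $K$ is an affine image of a simplex, so it is convex.

The statistic $t^{-1}\sum_{u,r}O_{u,r}u_a$ is unbiased for $x_a$ and has variance at most $1/t$. After clipping it to $[0,1]$, the main coins contribute $\lesssim D/t=t$ to the Hellinger risk. Estimating every auxiliary probability by $0$ costs at most $2t\sum_uw_u=2t$. Hence $R_1\lesssim t$.

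Now let $w$ range over the point masses on a Varshamov–Gilbert set. The pairwise values of $h^2$ are of order $D$, so $\varepsilon_1^2\gtrsim t^2$ by Lemma 2.4(d). Since $R_1\gtrsim1$ by Lemma 2.4(c), the bound (S.2) applies and gives $S_1\lesssim t^3$. By Theorem 2.1,
$$t^4\lesssim\varepsilon_1^4\lesssim R_1R_1^{\rm KL}\lesssim R_1S_1\lesssim t\cdot t^3.$$
All of these bounds are therefore tight. □

**Proof of Proposition 3.1.** The claimed rate satisfies the hypothesis of Corollary 2.2 with $B=1$ and $\alpha=2/3$. It thus suffices to compute $\varepsilon_k^2$.

*Upper bound.* A volume argument in $\mathbb R^{2n}$ gives $\log M(\varepsilon)\lesssim n$, so $\varepsilon_k^2\lesssim n/k$.

Monotone functions from $[0,1]$ to $[0,1]$ have $L_2$ entropy $\lesssim\delta^{-1}$ at radius $\delta$ [van der Vaart and Wellner, 1996, Theorem 2.7.5]. Convex ones have entropy $\lesssim\delta^{-1/2}$ [Dryanov, 2009]. By linear interpolation, the same bounds hold for sequences at Euclidean radius $\delta\sqrt n$.

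For monotone $\mathbf p$, both $\sqrt{\mathbf p}$ and $\sqrt{1-\mathbf p}$ are monotone. Hence $\log M(\varepsilon)\lesssim\sqrt n/\varepsilon$.

For convex $\mathbf p$, the sequence $\sqrt{1-\mathbf p}$ is concave. To cover $\sqrt{\mathbf p}$, write
$$\sqrt{\mathbf p}=\sum_{l\ge0}2^{-l}\psi\big(\min(4^l\mathbf p,1)\big),\qquad\psi(x)=(\sqrt x-1/2)_+,$$
where $\psi$ is 1-Lipschitz. Each sequence $\min(4^l\mathbf p,1)$ is convex on an interval and equals $1$ outside it. Rounding the endpoints inward to multiples of $\lceil\delta^2n\rceil$ changes at most $2\delta^2n$ entries and leaves $\lesssim\delta^{-4}$ possible intervals. Such sequences therefore have entropy $\lesssim\delta^{-1/2}$ at radius $\delta\sqrt n$.

Cover the $l$th sequence at radius $2^{l/2}\delta\sqrt n$. The total error is $\lesssim\delta\sqrt n$ and the total entropy is $\lesssim\delta^{-1/2}$. Thus $\log M(\varepsilon)\lesssim(\sqrt n/\varepsilon)^{1/2}$. In both cases we obtain $k\varepsilon_k^2\lesssim(nk)^\gamma$.

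*Lower bound.* For $n\le2$ use Lemma 2.4(c). Otherwise take $D=\lfloor\min\{(nk)^\gamma,n/3\}\rfloor$ consecutive blocks of $\lfloor n/D\rfloor$ coins. Put $\lambda^2=D^{1/\gamma}/(nk)\le1$, and let $u\in\{0,1\}^D$.

In the monotone case, give block $b$ the value $\frac14+(b-1+\lambda u_b)/(2D)$, and give the remaining coins the value $\frac34$. In the convex case, start from $p_i=\frac14+\frac12(i/n)^2$, and on block $b$ move a fraction $\lambda u_b$ of the way to the chord over that block.

These sequences lie in $K\cap[\frac14,\frac34]^n$. Each bit in which two of them differ contributes an amount of order $1/k$ to $h^2$. The Varshamov–Gilbert lemma and Lemma 2.4(d) give $\varepsilon_k^2\gtrsim D/k$. □

**Proof of Corollary 3.2.** A set that is $(\varepsilon/2)$-separated in $h$ is $(\varepsilon^2/4)$-separated in $L_1$. Hence $\log M(\varepsilon)\le C(\varepsilon^2/8)^{-a}$, and $\varepsilon_k^2\le(8^aC/k)^{1/(1+a)}$. The claim follows from Corollary 2.2(a). □
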